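# An elementary proof of the asymptotics of AIC, BIC and $C_p$ in high-dimensional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Choi, Fujikoshi and Hu (2022) determined when AIC, BIC and Mallows's $C_p$ identify, over-specify or under-specify the true model in a multivariate linear regression whose numbers of responses and predictors grow with the sample size. Their proof rests on random matrix theory. We give a short, self-contained proof based on Gram–Schmidt orthogonalization and Kolmogorov's maximal inequality. Adding the responses one at a time expresses the fluctuation of a noncentral Hotelling-type statistic as a martingale plus a small remainder. This one estimate covers all three criteria, both kinds of misspecification, and signals of any size. The published statements need a few corrections, which we make and justify by counterexamples.

*MSC2020 subject classifications:* Primary 62J05; secondary 62H12, 60G42

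*Keywords:* AIC; BIC; $C_p$; Strong consistency; Multi-response regression; Variable selection; Martingale

## 1. Introduction

Consider the multivariate linear regression model

$$Y=X\Theta+E\Sigma^{1/2},\tag{1.1}$$

in which $Y$ is the $n\times p$ matrix of responses, $X=(x_1,\dots,x_k)$ is a non-random $n\times k$ design, and $\Theta=(\theta_1,\dots,\theta_k)'$ holds the coefficients. The matrix $\Sigma$ is positive definite, and $E=(e_1,\dots,e_p)=(e_{it})$ has independent standardized entries. Variable selection asks which rows of $\Theta$ are nonzero.

For a subset $\mathbf j$ of $\omega=\{1,\dots,k\}$, let $Q_{\mathbf j}$ be the projection onto the orthogonal complement of $\{x_i:i\in\mathbf j\}$, and put $n\hat\Sigma_{\mathbf j}=Y'Q_{\mathbf j}Y$. Up to terms free of $\mathbf j$, the criteria of Akaike (1973), Schwarz (1978) and Mallows (1973) are

$$\begin{aligned}A_{\mathbf j}&=n\log|\hat\Sigma_{\mathbf j}|+2p|\mathbf j|,\\ B_{\mathbf j}&=n\log|\hat\Sigma_{\mathbf j}|+p|\mathbf j|\log n,\\ C_{\mathbf j}&=(n-k)\operatorname{tr}(\hat\Sigma_\omega^{-1}\hat\Sigma_{\mathbf j})+2p|\mathbf j|.\end{aligned}\tag{1.2}$$

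Their minimizers over a family $J$ of candidate models are denoted by $\hat{\mathbf j}_A$, $\hat{\mathbf j}_B$ and $\hat{\mathbf j}_C$. A rule is strongly consistent if, almost surely, the true model is its unique minimizer for all large $n$.

For fixed $p$ and $k$, BIC is strongly consistent (Nishii et al., 1988) and AIC is not. Fujikoshi et al. (2014) and Yanagihara et al. (2015) found, for normal errors and fixed $k$, that these roles can be reversed when $p$ is proportional to $n$. Bai et al. (2018, 2022) treated non-normal errors with $k$, $p$ and $n$ all large.

The proof of Bai et al. (2022) starts from three resolvent estimates for $E'Q_{\mathbf j}E/p$, which are established in a supplement. It solves the Marchenko–Pastur equation and lets the spectral parameter tend to zero. Under-specified models then require a separate computation with block inverses. The later work of Bai et al. (2023) on knock-one-out statistics also uses random matrix theory for non-normal errors. We know of no earlier proof of the selection theorems that avoids it.

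This paper makes two contributions. First, we derive the theorems from one scalar estimate, Proposition 3.1, whose proof is a telescoping sum. No Stieltjes transform, limiting spectral distribution or bound on extreme eigenvalues is needed. Second, we correct the statements, which fail in a few respects when read literally. Remark 3.7 lists the changes. The main one is that the Lindeberg condition alone gives consistency in probability, but not almost surely.

Several ingredients are borrowed. Successive orthogonalization of independent vectors is Girko's method of perpendiculars. It was used for determinants by Nguyen and Vu (2014) and Bao et al. (2015), and for diagonal entries of a sample precision matrix by Dörnemann and Dette (2022). Recursion (6.4) is the update formula for minimum-norm interpolation; see Liang and Recht (2021). The stopping argument in Lemma 6.1 is in the manner of Burkholder (1973) and Hoffmann-Jørgensen (1974). Comparing models along nested chains follows Bai et al. (2022). Our step is to weight the recursion by the remaining degrees of freedom, which gives identity (6.6).

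Section 2 states the conditions and Section 3 the results. Section 4 contains the counterexamples, which the proofs do not use. Section 5 deduces the theorems from two lemmas, Section 6 proves the proposition and these lemmas, and Section 7 concludes.

## 2. Notation and statements of conditions

We write $|\cdot|$ for cardinalities and determinants, and $\|\cdot\|$ for the Euclidean and spectral norms. The true model is $\mathbf j_*$, so that $\theta_i=0$ for $i\notin\mathbf j_*$. Put $k_*=|\mathbf j_*|$, $c_n=p/n$ and $\alpha_m=m/n$. For a model $\mathbf j$, let

$$m=|\mathbf j\setminus\mathbf j_*|,\qquad s=|\mathbf j_*\setminus\mathbf j|.$$

The model is *under-specified* if $s>0$, and *over-specified* if $s=0<m$. All matrices in (1.1) may depend on $n$. The conditions are as follows.

**(A1)** $k\to\infty$, $c_n\to c\in(0,1)$ and $\alpha_k\to\alpha\in[0,1)$, with $\alpha+c<1$.

**(A2)** $\mathbf j_*$ is fixed, $\mathbf j_*,\omega\in J$, and $|J|=O(n^\ell)$ for some $\ell>0$.

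**(A3)** The $e_{it}$ are independent, with $\mathbb Ee_{it}=0$, $\mathbb Ee_{it}^2=1$ and $\mathbb Ee_{it}^4\le\nu$ for a constant $\nu\ge3$. For each $\eta>0$,

$$L_n(\eta):=\frac1{\eta^4n^2}\sum_{i,t}\mathbb E\big[e_{it}^4\,1\{|e_{it}|\ge\eta\sqrt n\}\big]\to0.$$

**(A4)** $X$ has rank $k$.

Let $\rho_n=n^{-1/2}\max_{i,t}|e_{it}|$. Since $\mathbb P(\rho_n\ge\eta)\le L_n(\eta)$, condition (A3) gives $\rho_n\to0$ in probability. Some almost sure conclusions need the almost sure version:

**(T)** $\rho_n\to0$ almost surely.

**Remark 2.1.** Conditions (A1)–(A4) are those of Bai et al. (2022), with their finite fourth moments understood as having a common bound. Condition (T) is automatic when $E$ is the corner of an infinite i.i.d. array with finite fourth moment, because then

$$\sum_{i,t}\mathbb P\big(e_{it}^2>\eta^2\max(i,t)\big)\le\sum_t2t\,\mathbb P(e_{11}^2>\eta^2t)<\infty.$$

It also holds whenever $\sum_nL_n(\eta)<\infty$ for all $\eta$, in particular for errors truncated at a level $o(\sqrt n)$.

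We call a random variable $\xi_n$ *negligible*, and write $\xi_n=\bar o(1)$, if for all $\varepsilon,t>0$ there is $\eta>0$ such that

$$\mathbb P(|\xi_n|>\varepsilon,\ \rho_n\le\eta)=O(n^{-t}).\tag{2.1}$$

For a family of variables, $\eta$ and the implied constant must be common to the family. An undefined quantity counts as infinite. An event is negligible if its indicator is.

Deterministic null sequences and $\rho_n$ are negligible. Finite sums, finite products and maxima over polynomially many members of a family preserve negligibility. A negligible event has probability tending to zero under (A3). Under (T), the Borel–Cantelli lemma shows that it almost surely occurs only finitely often.

## 3. Main results

### 3.1. A preliminary result on quadratic forms

**Proposition 3.1.** *Assume (A3) and fix $\gamma>0$. Let $Q$ be a non-random $n\times n$ orthogonal projection of rank $d$, with $\min(p,d-p)\ge\gamma n$. Let $a\in\ker Q$ and $b\in\mathbb R^p$ be non-random and not both zero, and put $z=b+E'a$. Then $E'QE$ is invertible outside a negligible event, and*

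$$z'(E'QE)^{-1}z=\{1+\bar o(1)\}\,\frac{p\|a\|^2+\|b\|^2}{d-p}.\tag{3.1}$$

*The constants in (2.1) depend only on $\varepsilon,t,\nu$ and $\gamma$.*

**Remark 3.2.** A spurious variable corresponds to $b=0$, and a missing true variable to $b\neq0$. The error in (3.1) is relative, so no bound on the signal is required.

**Remark 3.3.** The value of the limit is known. For i.i.d. errors, Theorem 2.1 of Bai et al. (2023) obtains it for knock-one-out statistics by random matrix theory. Distributional approximations for the related Hotelling statistic are studied by Li et al. (2026).

### 3.2. Asymptotics of the three selection rules

For $x,y\in[0,1-c)$, set

$$h(x)=\log\frac{1-x}{1-x-c},\qquad \bar h(x,y)=\int_0^1h\big(x+u(y-x)\big)\,du,\qquad \beta=\frac{1-\alpha}{1-\alpha-c}.$$

The function $h$ is increasing, so $\bar h$ is increasing in each argument. The two threshold functions of Bai et al. (2022) are

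$$\phi=2c-\bar h(0,\alpha)=2c+\frac1\alpha\log\frac{(1-c)^{1-c}(1-\alpha)^{1-\alpha}}{(1-c-\alpha)^{1-c-\alpha}},\qquad \psi=2c-\beta c=\frac{c(1-\alpha-2c)}{1-\alpha-c},$$

where $\phi=2c+\log(1-c)$ if $\alpha=0$. The signal missed by model $\mathbf j$ is measured by

$$\Phi_{\mathbf j}=\tfrac1n\Sigma^{-1/2}\Theta'X'Q_{\mathbf j}X\Theta\Sigma^{-1/2},\qquad \tau_{n\mathbf j}=(1-\alpha_m)^{s-p}\big|(1-\alpha_m)I_p+\Phi_{\mathbf j}\big|,\qquad\kappa_{n\mathbf j}=\operatorname{tr}\Phi_{\mathbf j}.$$

Let $J_0$ be the set of under-specified candidates with $m\le s$. With $\min\emptyset=\infty$, define the margins

$$\begin{aligned}\Delta_n^A&=\min_{\mathbf j\in J_0}\big\{\log\tau_{n\mathbf j}-(s-m)\big(2c+\log(1-c)\big)\big\},\\ \Delta_n^B&=\min_{\mathbf j\in J_0}\big\{\log\tau_{n\mathbf j}-(s-m)\big(c_n\log n+\log(1-c)\big)\big\},\\ \Delta_n^C&=\min_{\mathbf j\in J_0}\Big\{\kappa_{n\mathbf j}-(s-m)\frac{c(1-\alpha-2c)}{1-\alpha}\Big\}.\end{aligned}$$

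In the theorems, "a.s." means almost surely for all large $n$.

**Theorem 3.4 (AIC).** *Assume (A1)–(A4).*

1. *If $\phi<0$, then AIC over-specifies the true model a.s. In fact, $\hat{\mathbf j}_A=\omega$ a.s.*
2. *Let $\phi>0$ and assume (T).*
   - *(i) If $\liminf\Delta_n^A>0$, then AIC is strongly consistent.*
   - *(ii) If $\limsup\Delta_n^A<0$, then AIC under-specifies the true model a.s.*

**Theorem 3.5 (BIC).** *Assume (A1)–(A4) and (T).*

1. *If $\liminf\Delta_n^B>0$, then BIC is strongly consistent.*
2. *If $\limsup\Delta_n^B<0$, then BIC under-specifies the true model a.s.*

**Theorem 3.6 ($C_p$).** *Assume (A1)–(A4).*

1. *If $\psi<0$, then $C_p$ over-specifies the true model a.s. In fact, $\hat{\mathbf j}_C=\omega$ a.s.*
2. *Let $\psi>0$ and assume (T).*
   - *(i) If $\liminf\Delta_n^C>0$, then $C_p$ is strongly consistent.*
   - *(ii) If $\limsup\Delta_n^C<0$, then $C_p$ under-specifies the true model a.s.*

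*If (T) is dropped, every conclusion of the three theorems that uses it still holds with probability tending to one.*

**Remark 3.7.** These are Theorems 3.4–3.6 of Bai et al. (2022). Since $J$ changes with $n$, their conditions on all models, or on some model, are expressed here through minima. There are three corrections.

- (a) The published conditions mention only models with $m<s$. Consistency also requires separation from the models with $m=s$ (Example 4.1). The published proof takes this separation for granted in its Section 5.2.
- (b) The published BIC conditions have $c\log n$ in place of $c_n\log n$. The two agree if $(c_n-c)\log n\to0$. Otherwise the published version can fail (Example 4.2).
- (c) Condition (T) is not stated there. Each of the six almost sure conclusions for which we assume it is false without it. The common bound on fourth moments cannot simply be omitted either (Example 4.3).

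**Corollary 3.8.** *Assume (A1)–(A4), (T) and $\phi>0$. Strong consistency of BIC implies that of AIC, and the converse is false.*

## 4. Counterexamples

We take $\Sigma=I_p$ throughout this section. In Examples 4.1 and 4.3, $p=k=\lfloor n/5\rfloor$, so that $\phi\ge2/5-\log(4/3)>0$ and $\psi>0$.

**Example 4.1 (Models with $m=s$).** Take normal errors, $J=\{\emptyset,\{1\},\{2\},\omega\}$, $\|x_1\|=\|x_2\|=n$ with $\|x_1-x_2\|\to0$, and a unit vector $\theta$. Let the mean of $Y$ be either $x_1\theta'$ or $x_2\theta'$. In both cases the only candidate with $m<s$ is $\emptyset$, for which $\kappa_{n\emptyset}=n$ and $\tau_{n\emptyset}=1+n$. The published conditions for consistency therefore hold for all three rules. But the total variation distance between the two laws of $Y$ tends to zero, so no rule is consistent in both cases.

**Example 4.2 (The BIC threshold).** Take normal errors, $\mathbf j_*=\{1\}$, $J=\{\emptyset,\{1\},\omega\}$ and $(c_n-c)\log n\to\infty$. Choose the signal so that $\log\tau_{n\emptyset}=\frac12(c+c_n)\log n$. The published condition for consistency holds. However, $\Delta_n^B\to-\infty$, so BIC under-specifies.

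**Example 4.3 (Large errors).** Let $X=(I_k,0)'$ and $\mathbf j_*=\{1\}$. Let $J$ consist of $\emptyset$, $\{1\}$, $\omega$ and the pairs $\{1,i\}$ with $2\le i\le k$. All three margins have positive lower limit if $\|\theta_1\|=n$, and negative upper limit if $\|\theta_1\|=1$.

Let $y'$ be row $i$ of $E$, and put $T_i=y'(E'Q_{\{1,i\}}E)^{-1}y$. Passing from $\emptyset$ or $\{1\}$ to $\{1,i\}$ lowers $\log|\hat\Sigma_{\mathbf j}|$ by at least $\log(1+T_i)$, and lowers $\operatorname{tr}(\hat\Sigma_\omega^{-1}\hat\Sigma_{\mathbf j})$ by at least $T_i$. Whatever $\theta_1$ is, AIC and $C_p$ therefore over-specify if $T_i\ge2$, and BIC does so if $T_i\ge\sqrt n$. By the Cauchy–Schwarz inequality,

$$T_i\ge(x'y)^2/\|Q_{\{1,i\}}Ex\|^2\qquad(x\ne0).\tag{4.1}$$

In each construction below the entries are symmetric. Apart from its stated large value, an entry has a constant modulus at most one, chosen to give unit variance.

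(a) In one infinite array, for large $t$ and $2\le i\le t$, let $|e_{it}|=\sqrt{10t}$ with probability $1/(t^2\log t)$. Then (A3) holds, with $L_n(\eta)=O(1/\log n)$. Column $t$ has exactly one large entry with probability asymptotic to $1/(t\log t)$. By independence, almost surely infinitely many columns do. For such a column, take $n=5t$ and let $x$ in (4.1) be the $t$-th coordinate vector. This gives $T_i\ge2$, so AIC and $C_p$ over-specify infinitely often.

(b) Let the matrices for different $n$ be independent. In rows $2,\dots,k$, let $|e_{it}|=n^{3/4}$ with probability $1/(n^3\log n)$. Again (A3) holds. Exactly one entry is large with probability asymptotic to $1/(25n\log n)$, and then (4.1) gives $T_i\ge\sqrt n$. All three rules over-specify infinitely often.

(c) Again let the matrices be independent, and put $u=\lceil\log\log n\rceil$. In row 2, let $|e_{2t}|=\sqrt{n/u}$ with probability $u/n$. Both (T) and the Lindeberg condition hold, and the fourth moments are finite but unbounded. With probability at least $e^{-O(u)}$, this row has exactly $4u$ nonzero entries, so that $\|y\|^2=4n$. Given the row, Markov's inequality yields $\|Q_{\{1,2\}}Ey\|^2\le2n\|y\|^2$ with probability at least $1/2$. Taking $x=y$ in (4.1), we get $T_2\ge2$ infinitely often.

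## 5. Proofs of Theorems 3.4–3.6

### 5.1. Preliminaries

Replacing $Y$ by $Y\Sigma^{-1/2}$ leaves all differences of criteria unchanged, so from now on $\Sigma=I_p$. Write

$$F_{\mathbf j}=\log|\hat\Sigma_{\mathbf j}|,\qquad G_{\mathbf j}=(1-\alpha_k)\operatorname{tr}(\hat\Sigma_\omega^{-1}\hat\Sigma_{\mathbf j}),$$

and

$$\lambda_{\mathbf j}=\log\big|I_p+(1-\alpha_m)^{-1}\Phi_{\mathbf j}\big|=\log\tau_{n\mathbf j}-s\log(1-\alpha_m)\ge0.$$

The following lemmas assume (A1)–(A4) and are proved in Section 6.

**Lemma 5.1.** *Uniformly in $\mathbf j\in J$ and $\mathbf l\in\{\mathbf j_*,\omega\}$, with $r=|\mathbf j|-|\mathbf l|$,*

$$F_{\mathbf j}-F_{\mathbf l}=\lambda_{\mathbf j}-r\,\bar h(|\mathbf j|/n,|\mathbf l|/n)+(1+|r|)\,\bar o(1),\tag{5.1}$$

$$G_{\mathbf j}-G_{\mathbf l}=\beta(\kappa_{n\mathbf j}-rc)+(1+|r|+\kappa_{n\mathbf j})\,\bar o(1).\tag{5.2}$$

The second lemma serves to prove the two over-specification statements without (T).

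**Lemma 5.2.** *Fix $\varepsilon>0$. Almost surely, for all large $n$, the matrix $\hat\Sigma_\omega$ is invertible and every $\mathbf j\in J$ satisfies*

$$F_{\mathbf j}-F_\omega\ge(k-|\mathbf j|)\big(\bar h(0,\alpha)-\varepsilon\big),\qquad G_{\mathbf j}-G_\omega\ge(k-|\mathbf j|)(\beta c-\varepsilon).\tag{5.3}$$

In the rest of this section Lemma 5.1 is used with $\mathbf l=\mathbf j_*$, so that $r=m-s$. A candidate other than $\mathbf j_*$ either has $r\ge1$ or lies in $J_0$. For each statement that assumes (T), we show that its failure at stage $n$ is a negligible event. This proves both the almost sure version and the version in probability.

### 5.2. Proof of Theorem 3.4

Let $\phi<0$ and take $\varepsilon<-\phi$. By (5.3), almost surely for large $n$ and all candidates $\mathbf j\ne\omega$,

$$n^{-1}(A_{\mathbf j}-A_\omega)\ge(k-|\mathbf j|)\big(-\phi-\varepsilon+o(1)\big)>0.$$

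This proves (1).

Let $\phi>0$. If $r\ge1$, then (5.1) and the monotonicity of $\bar h$ give

$$n^{-1}(A_{\mathbf j}-A_{\mathbf j_*})\ge r\{\phi+\bar o(1)\}.\tag{5.4}$$

Outside a negligible event, $\mathbf j_*$ therefore beats all these models, and every minimizer lies in $J_0\cup\{\mathbf j_*\}$. If $\mathbf j\in J_0$, then $|\mathbf j|\le k_*$, and (5.1) becomes

$$n^{-1}(A_{\mathbf j}-A_{\mathbf j_*})=\log\tau_{n\mathbf j}-(s-m)\big(2c+\log(1-c)\big)+\bar o(1).\tag{5.5}$$

Outside a negligible event, all these differences are positive in case (i), and at least one is negative in case (ii). ∎

### 5.3. Proofs of Theorem 3.5 and Corollary 3.8

For BIC, (5.4) holds with $\phi-2c+c_n\log n$ in place of $\phi$, and this quantity tends to infinity. Also, (5.5) holds with $c_n\log n$ in place of $2c$. The theorem follows as above. ∎

For the corollary, (5.4) excludes all models larger than $\mathbf j_*$. For the other models, $A_{\mathbf j}-A_{\mathbf j_*}\ge B_{\mathbf j}-B_{\mathbf j_*}$ once $\log n\ge2$. This proves the implication. The converse fails when $\mathbf j_*=\{1\}$, $J=\{\emptyset,\{1\},\omega\}$ and $\tau_{n\emptyset}$ is a large constant. ∎

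### 5.4. Proof of Theorem 3.6

If $\psi<0$, then (5.3) gives $n^{-1}(C_{\mathbf j}-C_\omega)\ge(k-|\mathbf j|)(-\psi-\varepsilon+o(1))$, which proves (1).

If $\psi>0$, we use (5.2) in the form

$$n^{-1}(C_{\mathbf j}-C_{\mathbf j_*})=\beta\kappa_{n\mathbf j}+r\psi+(1+|r|+\kappa_{n\mathbf j})\,\bar o(1).$$

Outside a negligible event, this is positive for all models with $r\ge1$. For $\mathbf j\in J_0$ it equals $\beta x+(1+|x|)\bar o(1)$, where $x=\kappa_{n\mathbf j}-(s-m)\psi/\beta$ is the quantity minimized in $\Delta_n^C$. Both parts of (2) follow. ∎

## 6. Proofs of Proposition 3.1 and Lemmas 5.1 and 5.2

### 6.1. Two consequences of Kolmogorov's inequality

**Lemma 6.1.** *Let $(M_i,\mathcal F_i)_{0\le i\le N}$ be a square-integrable martingale, depending on $n$, with $M_0=0$. Put $V_i=\mathbb E[(M_N-M_i)^2\mid\mathcal F_i]$. If $\max_i|M_i-M_{i-1}|$ and $\sqrt n\max_iV_i$ are negligible, then so is $\max_i|M_i|$.*

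*Proof.* Fix $\delta,v>0$. Let $\sigma_0=0$, and let $\sigma_{r+1}$ be the first $i>\sigma_r$ with $|M_i-M_{\sigma_r}|\ge\delta$, or $\infty$ if there is none. On $\{\sigma_r\le N\}$, Kolmogorov's maximal inequality for martingales gives

$$\mathbb P(\sigma_{r+1}\le N\mid\mathcal F_{\sigma_r})\le V_{\sigma_r}/\delta^2.$$

By induction, the event $\{\sigma_K\le N,\ V_{\sigma_0}\le v,\dots,V_{\sigma_{K-1}}\le v\}$ has probability at most $(v/\delta^2)^K$. If no jump exceeds $\delta$, the martingale moves by at most $2\delta$ between consecutive stopping times. Hence

$$\mathbb P\Big(\max_i|M_i|>2K\delta,\ \max_i|M_i-M_{i-1}|\le\delta,\ \max_iV_i\le v\Big)\le(v/\delta^2)^K.$$

To obtain (2.1), take an integer $K\ge2t$, $\delta=\varepsilon/(2K)$ and $v=n^{-1/2}$. ∎

For a column $e=(\xi_1,\dots,\xi_n)'$ of $E$ and a non-random symmetric matrix $H$, direct expansion gives

$$\operatorname{Var}(e'He)=\sum_iH_{ii}^2(\mathbb E\xi_i^4-1)+2\sum_{i\ne l}H_{il}^2\le\nu\operatorname{tr}H^2.\tag{6.1}$$

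**Lemma 6.2.** *If $R$ is an orthogonal projection independent of the column $e$, then $(e'Re-\operatorname{tr}R)/n$ is negligible, with constants depending only on $\varepsilon,t,\nu$.*

*Proof.* Let $nM_i=\mathbb E[e'Re\mid R,\xi_1,\dots,\xi_i]-\operatorname{tr}R$. Then

$$n(M_i-M_{i-1})=R_{ii}(\xi_i^2-1)+2\xi_i\sum_{l<i}R_{il}\xi_l.$$

Split $e=y+\tilde y$, where $y$ retains the first $i$ coordinates. Then $n^2V_i$ is the conditional variance of $\tilde y'R\tilde y+2y'R\tilde y$. Using $\|R\|\le1$ and (6.1), we obtain

$$|M_i-M_{i-1}|\le\frac1n+\rho_n^2+\frac{2\rho_n\|e\|}{\sqrt n},\qquad V_i\le\frac{2\nu}n+\frac{8\|e\|^2}{n^2}.$$

When $R=I_n$ there are no cross terms, and both terms containing $\|e\|$ can be omitted. Lemma 6.1 then gives $\|e\|^2/n=1+\bar o(1)$. With this estimate, Lemma 6.1 applies to every $R$. ∎

### 6.2. Proof of Proposition 3.1

Both sides of (3.1) are quadratic in $(a,b)$, so we may assume

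$$d\|a\|^2+\|b\|^2=d-p.\tag{6.2}$$

The fraction in (3.1) then equals $1-\|a\|^2$, which is at least $p/d\ge\gamma$. It suffices to prove that $\|a\|^2+z'(E'QE)^{-1}z=1+\bar o(1)$.

**Step 1: Orthogonalization.** Let $R_i$ project onto the orthogonal complement of $\ker Q+\operatorname{span}(e_1,\dots,e_i)$. The vectors $f_i=R_{i-1}e_i$ are the Gram–Schmidt orthogonalization of $Qe_1,\dots,Qe_p$. Put $q_i=\|f_i\|^2=e_i'f_i$.

The projection $R_{i-1}$ is independent of $e_i$ and has rank at least $d-i+1>\gamma n$. By Lemma 6.2, all $q_i$ are positive outside a negligible event. In that case $E'QE$ is invertible and each $R_{i-1}$ has rank exactly $d-i+1$. The same lemma therefore gives

$$n^{-1}\max_{i\le p}|q_i-(d-i)|=\bar o(1).\tag{6.3}$$

Define

$$v_0=a,\qquad \zeta_i=b_i+e_i'v_{i-1},\qquad v_i=v_{i-1}-\zeta_if_i/q_i,\qquad w_i=\|v_i\|^2,$$

with $v_i=v_{i-1}$ if $q_i=0$. Suppose that all $q_i$ are positive. Since $f_i\perp v_{i-1}$,

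$$w_i-w_{i-1}=\zeta_i^2/q_i\ge0.\tag{6.4}$$

Step $i$ makes $b_i+e_i'v_i$ vanish. Later steps preserve this equation, because $f_l\perp e_i$ for $l>i$. Thus $b+E'v_p=0$. Moreover $v_p=a+QEx$ for some $x$, so $E'QEx=-z$ and

$$w_p=\|a\|^2+z'(E'QE)^{-1}z.\tag{6.5}$$

**Step 2: A martingale.** Put $y_i=e_i'v_{i-1}$. Given $e_1,\dots,e_{i-1}$, it has mean zero and variance $w_{i-1}$. Since $\zeta_i^2-b_i^2-w_{i-1}=2b_iy_i+y_i^2-w_{i-1}$, the sums

$$M_i=\frac1n\sum_{l\le i}(\zeta_l^2-b_l^2-w_{l-1})\,1\{w_{l-1}\le2\}$$

form a martingale. By (6.1), its $l$-th increment has conditional variance at most $(16b_l^2+8\nu)/n^2$. As $\|b\|^2\le n$, it follows that $V_i\le(16+8\nu)/n$.

Lemma 6.2, applied to the projection onto $\operatorname{span}(v_{l-1})$, shows that $n^{-1}y_l^2\,1\{w_{l-1}\le2\}$ is negligible uniformly in $l$. Together with $|b_l|\le\sqrt n$, this makes the largest jump negligible. Lemma 6.1 now gives $\max_i|M_i|=\bar o(1)$.

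**Step 3: Telescoping.** By (6.4),

$$(d-l)w_l-(d-l+1)w_{l-1}=\zeta_l^2-w_{l-1}+(d-l-q_l)(w_l-w_{l-1}).$$

If $w_{i-1}\le2$, all indicators in $M_i$ equal one, and summation gives

$$(d-i)w_i=d\|a\|^2+\sum_{l\le i}b_l^2+nM_i+\sum_{l\le i}(d-l-q_l)(w_l-w_{l-1}).\tag{6.6}$$

Put

$$\delta=\frac1{d-p}\max_{i\le p}\max\big(n|M_i|,\ |d-i-q_i|\big).$$

This is negligible by Step 2 and (6.3), so we may suppose $\delta\le1/3$. Since $w_l$ is nondecreasing, the last two terms of (6.6) total at most $(d-p)\delta(1+w_i)$ in absolute value. By (6.2), the inequality $w_{i-1}\le2$ thus implies $w_i\le1+\delta(1+w_i)$, and hence $w_i\le2$.

As $w_0\le1$, induction shows that $w_i\le2$ and that (6.6) holds for every $i\le p$. At $i=p$, it gives $|w_p-1|\le3\delta$. By (6.5), the proof is complete. ∎

### 6.3. Proof of Lemma 5.1

Let $\mathbf u\subset\mathbf v$ be models with $\mathbf v\supseteq\mathbf j_*$ and $1\le g:=|\mathbf v|-|\mathbf u|\le k_*+1$. Write $Q_{\mathbf u}-Q_{\mathbf v}=UU'$ with $U'U=I_g$. Put $\Gamma=\Theta'X'U$ and $Z=Y'U=\Gamma+E'U$. Since $Q_{\mathbf v}X\Theta=0$,

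$$n\hat\Sigma_{\mathbf v}=E'Q_{\mathbf v}E,\qquad n\hat\Sigma_{\mathbf u}=E'Q_{\mathbf v}E+ZZ',\qquad\Gamma\Gamma'=n\Phi_{\mathbf u}.$$

Let $Q$ be $Q_{\mathbf v}$ or $Q_\omega$, and let $d$ be its rank. Then $QU=0$. Set

$$T=Z'(E'QE)^{-1}Z,\qquad D=\frac{pI_g+\Gamma'\Gamma}{d-p}.$$

Proposition 3.1, with $a=Ux$ and $b=\Gamma x$, gives $x'Tx=\{1+\bar o(1)\}x'Dx$ for each non-random $x\neq0$. Let $D^{1/2}x$ range over the coordinate vectors and their pairwise sums. Since $g$ is bounded, polarization shows that $\delta=\|D^{-1/2}TD^{-1/2}-I_g\|$ is negligible. In the positive semidefinite order,

$$(1-\delta)D\preceq T\preceq(1+\delta)D,$$

and the same bounds hold with $I_g+D$ and $I_g+T$ in place of $D$ and $T$.

For $Q=Q_{\mathbf v}$, we have $F_{\mathbf u}-F_{\mathbf v}=\log|I_g+T|$ and $I_g+D=\frac d{d-p}(I_g+\Gamma'\Gamma/d)$. Also, $\log\frac d{d-p}=h(|\mathbf v|/n)+o(1)$. By the uniform continuity of $h$ on compact subsets of $[0,1-c)$,

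$$F_{\mathbf u}-F_{\mathbf v}=n\int_{|\mathbf u|/n}^{|\mathbf v|/n}h(x)\,dx+\log\Big|I_p+\frac{\Phi_{\mathbf u}}{1-|\mathbf v|/n}\Big|+\bar o(1).\tag{6.7}$$

For $Q=Q_\omega$, we obtain

$$G_{\mathbf u}-G_{\mathbf v}=(1-\alpha_k)\operatorname{tr}T=\{1+\bar o(1)\}\,\beta\,(gc+\kappa_{n\mathbf u}).\tag{6.8}$$

Now pass from $\mathbf j$ to $\mathbf j\cup\mathbf j_*$ in one step, omitted if $s=0$. Continue to $\mathbf l$ by adding or removing spurious variables one at a time, in a fixed order. This takes at most $|r|+k_*+1$ steps. All these chains together contain $O(n^{\ell+1})$ pairs, so the errors in (6.7) and (6.8) have a common negligible bound.

For the steps involving a spurious variable, $\Phi_{\mathbf u}=0$. For the initial step, the log-determinant in (6.7) is $\lambda_{\mathbf j}+O(1/n)$. Indeed, $|\mathbf v|=m+k_*$, and the derivative of $\log|I_p+x\Phi_{\mathbf j}|$ with respect to $\log x$ lies between $0$ and $\operatorname{rank}\Phi_{\mathbf j}\le k_*$. Summing (6.7) and (6.8) along the chain, with the appropriate signs, gives (5.1) and (5.2). ∎

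### 6.4. Proof of Lemma 5.2

Invertibility follows from the argument of Odlyzko (1988). For an entry $\xi$ and an independent copy $\tilde\xi$, the Cauchy–Schwarz inequality gives

$$4\le\mathbb E(\xi-\tilde\xi)^4\;\mathbb P(\xi\ne\tilde\xi)\le4\nu\,\mathbb P(\xi\ne\tilde\xi).$$

Every atom of $\xi$ thus has mass at most $(1-1/\nu)^{1/2}$. If $\hat\Sigma_\omega$ is singular, some $e_i$ lies in the span of $x_1,\dots,x_k,e_1,\dots,e_{i-1}$. On that span, at least $n-k-p$ coordinates are determined by the others. The probability of singularity is therefore at most $p(1-1/\nu)^{(n-k-p)/2}$, which is summable.

Next, deleting responses can only decrease the left sides of (5.3). As in Section 6.3, they equal $\log|I+Z'W^{-1}Z|$ and $(1-\alpha_k)\operatorname{tr}(Z'W^{-1}Z)$, where $W=n\hat\Sigma_\omega$, $Z=Y'U$ and $UU'=Q_{\mathbf j}-Q_\omega$. In the formula $z'W^{-1}z=\max_x(2x'z-x'Wx)$, deleting responses restricts $x$ to a coordinate subspace. Hence $Z'W^{-1}Z$ decreases in the positive semidefinite order.

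For a non-random set $S$ of at most $\sqrt n$ responses, let $\mathcal E_S$ be the event that (5.3) fails after they are deleted. Lemma 5.1 applies to the reduced data uniformly in $S$, because Proposition 3.1 is uniform and $(p-|S|)/n\to c$ uniformly. Take $\mathbf l=\omega$ in that lemma, and use $\lambda_{\mathbf j},\kappa_{n\mathbf j}\ge0$ and the monotonicity of $\bar h$. We obtain $\eta$ and $C$, independent of $S$, such that

$$\mathbb P\big(\mathcal E_S,\ |e_{it}|\le\eta\sqrt n\text{ for all }i\text{ and all }t\notin S\big)\le Cn^{-2}.$$

Let $\hat S$ be the set of columns containing an entry of modulus greater than $\eta\sqrt n$. Each column belongs to $\hat S$ with probability at most $\mu/n$, where $\mu=\nu/\eta^4$. The event in the last display involves only columns outside $S$. By independence of the columns,

$$\sum_{|S|\le\sqrt n}\mathbb P(\hat S=S,\ \mathcal E_S)\le Cn^{-2}\sum_S(\mu/n)^{|S|}\le Ce^\mu n^{-2},$$

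and

$$\mathbb P(|\hat S|>\sqrt n)\le2^{-\sqrt n}\,\mathbb E\,2^{|\hat S|}\le e^\mu2^{-\sqrt n}.$$

Both bounds are summable. Almost surely for large $n$, (5.3) therefore holds after deleting $\hat S$, and hence also for the full data. ∎

## 7. Conclusion and discussion

The thresholds for AIC, BIC and $C_p$ all come from Proposition 3.1. Its denominator $d-p$ arises in (6.6) because each added response uses one degree of freedom. Determinants of the resulting matrices of bounded order give $\phi$ and $\tau_{n\mathbf j}$, and their traces give $\psi$ and $\kappa_{n\mathbf j}$. Lemma 5.1 does not involve the penalty, so it applies equally to other criteria built on the same two measures of fit.

As in Bai et al. (2022), the true model has fixed size and the family of candidates has polynomial size. We use the first restriction in Lemma 5.1 and in the comparison of small models, and the second in union bounds. The boundary cases, in which $\phi$, $\psi$ or a limiting margin vanishes, would require the fluctuations of the terms in (6.6) and are not treated here.

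## References

Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. In *Second International Symposium on Information Theory*, 267–281. Akadémiai Kiadó, Budapest.

Bai, Z., Choi, K. P., Fujikoshi, Y. and Hu, J. (2022). Asymptotics of AIC, BIC and $C_p$ model selection rules in high-dimensional regression. *Bernoulli* **28** 2375–2403.

Bai, Z., Choi, K. P., Fujikoshi, Y. and Hu, J. (2023). KOO approach for scalable variable selection problem in large-dimensional regression. arXiv:2303.17230.

Bai, Z., Fujikoshi, Y. and Hu, J. (2018). Strong consistency of the AIC, BIC, $C_p$ and KOO methods in high-dimensional multivariate linear regression. arXiv:1810.12609.

Bao, Z., Pan, G. and Zhou, W. (2015). The logarithmic law of random determinant. *Bernoulli* **21** 1600–1628.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* **1** 19–42.

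Dörnemann, N. and Dette, H. (2022). Fluctuations of the diagonal entries of a large sample precision matrix. arXiv:2211.00474.

Fujikoshi, Y., Sakurai, T. and Yanagihara, H. (2014). Consistency of high-dimensional AIC-type and $C_p$-type criteria in multivariate linear regression. *J. Multivariate Anal.* **123** 184–200.

Hoffmann-Jørgensen, J. (1974). Sums of independent Banach space valued random variables. *Studia Math.* **52** 159–186.

Li, Y., Pan, G. and Zhou, W. (2026). When is Hotelling's $T^2$ asymptotically $F$-distributed? arXiv:2610.12903.

Liang, T. and Recht, B. (2021). Interpolating classifiers make few mistakes. arXiv:2101.11815.

Mallows, C. L. (1973). Some comments on $C_p$. *Technometrics* **15** 661–675.

Nguyen, H. H. and Vu, V. (2014). Random matrices: Law of the determinant. *Ann. Probab.* **42** 146–167.

Nishii, R., Bai, Z. D. and Krishnaiah, P. R. (1988). Strong consistency of the information criterion for model selection in multivariate analysis. *Hiroshima Math. J.* **18** 451–462.

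Odlyzko, A. M. (1988). On subspaces spanned by random selections of $\pm1$ vectors. *J. Combin. Theory Ser. A* **47** 124–133.

Schwarz, G. (1978). Estimating the dimension of a model. *Ann. Statist.* **6** 461–464.

Yanagihara, H., Wakaki, H. and Fujikoshi, Y. (2015). A consistency property of the AIC for multivariate linear models when the dimension and the sample size are large. *Electron. J. Stat.* **9** 869–897.
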